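\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\begin{document}
\begin{center}
{\LARGE\textbf{Cohesion Created by Noise in\\[4pt] Discrete-Time Cucker--Smale Flocks}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask which additive noises let a flock stay together for all time. We study the discrete-time Cucker--Smale model with a small time step, any number of agents, any dimension, and weights decaying like $r^{-\beta}$, where $\beta>0$ and $\beta\ne1$. Let the noise be a short-memory stationary Gaussian moving average, independent and identically distributed over agents and coordinates. Then the flock is bounded in mean square if and only if $\beta<1$ and the spectral density of the noise vanishes at frequency zero. In that case the noise contracts the flock, although the model has no attraction term: from every initial state, the root mean square size eventually falls to the order of the noise amplitude, up to a logarithmic factor. This follows from a deterministic theorem on persistently exciting perturbations.
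\end{abstract}

\section{Introduction}

Groups of birds, fishes and mobile robots are disturbed by their surroundings at every moment, and yet they remain groups. Cucker and Smale \cite{CS1,CS2} explained the undisturbed situation. Suppose that each agent averages its velocity with those of the others, using weights that decay like $r^{-\beta}$ in the distance $r$. If $\beta<1$, then the velocities align and the distances stay bounded, whatever the initial state.

Cucker and Mordecki \cite{CM} added noise to this model, and Shang \cite{Sh} treated more general systems and noise distributions. They bound from below the probability that the velocities become nearly equal before a given time. Theorem 1 of \cite{Sh} also addresses positions, asserting that with positive probability they nearly freeze for all later times. However, its proof constrains the noise during finitely many steps only. For Gaussian noise the event in question is null, since it forces the noise to be bounded. The question behind that assertion remains: under which persistent noises does a flock stay together?

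Later results avoid this question in different ways. Additive white noise is treated in \cite{HLL} for weights bounded below, and in \cite{AJT} with friction and a confining potential. The noise in \cite{AH,HWWZ} vanishes when the velocities agree. Several types of noise are compared in \cite{CDP}. In physics, alignment alone is generally thought insufficient for cohesion, so that one adds attraction \cite{GCT} or changes the alignment rule \cite{GH}.

We keep the original discrete-time rule, with a small time step, and vary the correlations of the noise. For short-memory Gaussian moving averages and $0<\beta\ne1$, the flock is bounded in mean square exactly when $\beta<1$ and the noise has no power at frequency zero (Theorem 4). Such a noise, of amplitude $\sigma$, contracts every flock to size $\sigma$ up to logarithms (Theorem 3). Without noise, by contrast, a flock with equal velocities keeps its shape forever. So the limits $t\to\infty$ and $\sigma\to0$ do not commute. To our knowledge, this is the first proof of cohesion for all time under persistent additive noise in the unmodified model with decaying weights.

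The attraction comes from the fact that the weights are evaluated at the beginning of each step (Remark 1). Drifts caused by noise together with variable friction or a sensing lag are known in other models \cite{HMVW,MMWV}. The difficulty here is that tight subgroups fluctuate much more strongly than distant subgroups attract each other. We overcome it with an exact energy identity, a maximum principle for the momenta of subgroups, and a maximum over partitions of the population. The last device is adapted from Graf's construction in $N$-body scattering \cite{Gr}. Lyapunov functions containing a primitive of the weight go back to \cite{HL}.

Section 2 treats a fixed noise path, with the main results in Section 2.2. Section 3 treats Gaussian environments, with the main results in Section 3.2. Section 4 concludes and lists what is left open.

\section{Emergence along a fixed noise path}

The population consists of $k\ge2$ agents in $\R^d$, $d\ge1$.

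\subsection{Model setup}

Positions and velocities are taken relative to their means. They belong to $X=\{x\in(\R^d)^k:\sum_ix_i=0\}$, which carries the Euclidean norm $\|\cdot\|$. Let $L_x$ be the Laplacian $(L_xv)_i=\sum_ja_{ij}(v_i-v_j)$, with the weights of \cite{CM,Sh} or those of \cite{CS1}:
$$
a_{ij}=\frac{K}{(1+|x_i-x_j|)^{\beta}}\qquad\text{or}\qquad a_{ij}=\frac{K}{(1+|x_i-x_j|^2)^{\beta/2}}.
$$
We study the flocking case of the system I(D) of \cite{Sh}:
$$
I(D):\qquad\Big\{\begin{array}{l}x[t+1]=x[t]+hv[t]\\ v[t+1]=(I-hL_{x[t]})v[t]+h\sigma H[t].\end{array}
$$
Here $H[t]\in X$. Throughout the paper we assume
$$
h,K,\beta>0,\qquad hkK\le\tfrac12,\qquad 0<\sigma\le1 .
$$
The bound on $\sigma$ is only a normalization, because $H$ may be large.

\begin{definition}
Let $M\ge2$ be an integer and $0\le\kappa\le1$. The noise is $(M,\kappa)$-balanced on an interval of integers if $H[t]=G[t+1]-G[t]$ there, for some $G[t]\in X$, and
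\begin{equation}\label{B1}
\Big\|\sum_{t=s}^{s+m-1}G[t]\Big\|\le Mm^{\kappa}\qquad(m\ge1),
\end{equation}
\begin{equation}\label{B2}
\sum_{t=s}^{s+M-1}\Big(\sum_{i=0}^{k-1}\la u_i,H[t+i]\ra\Big)^2\ge\sum_{i=0}^{k-1}\|u_i\|^2\qquad(u_0,\dots,u_{k-1}\in X),
\end{equation}
whenever the times involved lie in the interval.
\end{definition}

One may think of $G$ as a gust that is added to the velocity and later withdrawn. Condition (\ref{B1}) holds with $\kappa=1$ and some $M$ if the partial sums of $H$ are bounded. Independent gusts correspond to $\kappa=1/2$. Condition (\ref{B2}) is the persistent excitation of control theory \cite{WRMD}.

\begin{remark}
Let two agents on a line, with weight $a(r)$, move from distance $r$ to $r+u$ in one step and back in the next. Alignment changes their relative velocity by $2u(a(r+u)-a(r))$ in total, which is negative for either sign of $u$. Hence jitter acts as an attraction. In continuous time the two contributions cancel, and we make no claim about that model.
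\end{remark}

\subsection{Main results}

The letters $A,C,c$ denote positive constants depending only on $k,d,h,K,\beta,\kappa$, unless stated otherwise. The values of $C$ and $c$ may change from line to line.

\begin{theorem}
Assume $\beta<1$ and $2\beta\kappa<1$. There is $A\ge1$ with the following property. Suppose that $H$ is $(M,\kappa)$-balanced on $[0,T]$, $T\le\infty$, and that $\|x[0]\|+\|v[0]\|\le\sigma R$ with $R\ge M$. Then
$$
\|x[t]\|+\|v[t]\|\le\begin{cases}\sigma R^A&\text{for }0\le t\le T,\\ \sigma M^A&\text{for }\sigma^{-2}R^A\le t\le T.\end{cases}
$$
\end{theorem}

The final bound does not involve the initial state. For $T=\infty$ and small $\sigma$, nearly-emergence in the sense of \cite{Sh} therefore occurs in positions as well as velocities, and it lasts forever. For $\kappa=1$ the theorem requires $\beta<1/2$, and this cannot be improved.

\begin{theorem}
Let $k=2$, $d\ge2$ and $1/2\le\beta<1$. For every $\sigma$ there are an integer $M$, a noise that is $(M,1)$-balanced on $[0,\infty)$, and an initial state such that $\|x[t]\|\to\infty$.
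\end{theorem}

\subsection{Proof of Theorem 1}

Put $x_t=x[t]/(h^2\sigma)$, $v_t=v[t]/(h\sigma)$ and $p_t=v_t-G[t]$. From now on $L_x$ is the Laplacian with weights $\psi(|x_i-x_j|)$, where
$$
\psi(r)=hK(1+h^2\sigma r)^{-\beta}\qquad\text{or}\qquad\psi(r)=hK(1+(h^2\sigma r)^2)^{-\beta/2}.
$$
On $X$ we have $0<L_x\le\frac12$. With a superscript $+$ for the next time, the system becomes
\begin{equation}\label{sys}
x^+=x+v,\qquad p^+=p-L_xv,\qquad v=p+G .
\end{equation}
Since $R\ge M\ge2$, constant factors can be absorbed into powers of $M$ or $R$. In particular we may assume $\|x_0\|+\|v_0\|\le R$.

Let $\rho=1/\psi$ and $\chi=-\psi'$. Differentiation gives, uniformly in $\sigma$,
\begin{equation}\label{ker}
2k\le\rho(r)\le C(1+r)^\beta,\qquad 0<r\chi\le\beta\psi,\qquad r|\chi'|\le2\chi\qquad(r>0),
\end{equation}
and $r\chi(r)\ge c\sigma^2/r$ for $r\ge1$. Thus $\rho$ and $\chi$ change by bounded factors when $r$ does. Also $\rho$ increases and $\rho(r)/r$ decreases, so $\rho$ is subadditive and
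\begin{equation}\label{tri}
|\rho(|z|)-\rho(|z'|)|\le\rho(|z-z'|)\qquad(z,z'\in\R^d).
\end{equation}

An edge $e=(i,j)$ is a pair of agents, oriented arbitrarily. Write $u_e=u_i-u_j$, $a_e=\psi(|x_e|)$ and $\rho_e=1/a_e$. Let $b_e=\delta_i-\delta_j\in\R^k$, so that $L_xv=\sum_ea_eb_ev_e$. For positive numbers $w=(w_e)$ define
$$
Z(w)=\Big\{\sum_eb_eJ_e:\ J_e\in\R^d,\ |J_e|_\infty\le w_e\Big\}\subset X .
$$
Operations on such families are meant edge by edge. Note that $Z(w)+Z(w')=Z(w+w')$, and that $p=\frac1k\sum_eb_ep_e\in Z(\|p\|)$ for all $p\in X$.

Part (i) below is a standard fact on electrical networks. Part (ii) is our maximum principle.

\begin{proposition}
Fix $x\in X$ and write $L=L_x$.

(i) If $0\le\tau\le1$ and $p\in Z(B\rho^{\tau-1})$, then $|(L^{-1}p)_e|\le CB\rho_e^\tau$ for all $e$.

(ii) Let $w_e=W(\rho_e)$, where $W>0$ is non-increasing and $sW(s)$ is non-decreasing. Then
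$$
(I-L)Z(w)\subset Z((1-2a)w),\qquad LZ(w)\subset Z(Caw).
$$
\end{proposition}

\begin{proof}
The coordinates decouple, so let $d=1$.

(i) Let $f$ be an edge and $u=L^{-1}b_f$. Since $u$ is harmonic away from the ends of $f$, we have $|u_e|\le u_f$. Also $u_f=\la Lu,u\ra\ge a_fu_f^2$, so $u_f\le\rho_f$. By symmetry, $|\la b_e,L^{-1}b_f\ra|\le\rho_e\wedge\rho_f\le\rho_e^\tau\rho_f^{1-\tau}$. Now sum over $f$.

(ii) The support function of $Z(w)$ is $\|u\|_w=\sum_ew_e|u_e|$. We must therefore show
$$
\|(I-L)u\|_w\le\|u\|_{(1-2a)w},\qquad\|Lu\|_w\le C\|u\|_{aw}\qquad(u\in\R^k).
$$
Up to a constant, $u$ is a positive combination of indicators of nested sets. The right sides are additive over this decomposition and the left sides are subadditive. Hence we may take $u=1_S$.

Put $g=L1_S$. Orient the cut edges, those joining $S$ to its complement, out of $S$. Write $e\sim f$ if $e,f$ are distinct cut edges with a common end, and let $\Sigma=\sum_{e\sim f}w_ea_f$, summed over ordered pairs. For a cut edge,
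$$
g_e=2a_e+\sum_{f\sim e}a_f\in[0,1].
$$
For any other edge $(i,j)$ we have $|g_i-g_j|\le\sum_l|a_{il}-a_{jl}|$, where $l$ runs over the opposite side of the cut. By (\ref{tri}), the number $\delta=|\rho_{il}-\rho_{jl}|$ is at most $\rho_{ij}$. If $\delta>0$, then
$$
w_{ij}|a_{il}-a_{jl}|\le a_{il}a_{jl}W(\delta)\delta\le a_{il}a_{jl}(w_{il}\rho_{il}+w_{jl}\rho_{jl})=w_{il}a_{jl}+w_{jl}a_{il}.
$$
So the edges that are not cut contribute at most $\Sigma$ to $\|g\|_w$. Consequently
$$
\|u-g\|_w\le\big(\|u\|_{(1-2a)w}-\Sigma\big)+\Sigma,\qquad\|g\|_w\le2\|u\|_{aw}+2\Sigma .
$$
Finally $w_ea_f\le w_ea_e\vee w_fa_f$, because $w$ and $a$ are both non-increasing in $\rho$. Hence $\Sigma\le C\|u\|_{aw}$.
\end{proof}

We deduce that a subgroup far from the other agents carries little momentum.

\begin{proposition}
There are $B=M^C\ge M+k$ and an integer $t_*\le R^C$ such that $\|x_t\|+\|v_t\|\le R^C$ for $t\le t_*\wedge T$, and
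\begin{equation}\label{cool}
\|p_t\|\le B,\qquad\|v_t\|\le B,\qquad p_t\in Z(B\rho^{\kappa-1})\qquad(t_*\le t\le T),
\end{equation}
where $\rho$ is evaluated at $x_t$.
\end{proposition}

\begin{proof}
Let $\alpha_t$ be the smallest weight at time $t$. We have $p^+=(I-L)p-LG$ and $LG\in Z(2Ma)$. By Proposition 1(ii) with constant $W$, if $p_t\in Z(M+m)$ with $m\ge0$, then $p_{t+1}\in Z(M+(1-\alpha_t)m)$. Starting from $m=R$ we get $\|v_t\|\le CR$ and $\|x_t\|\le CR(1+t)$. Hence
\begin{equation}\label{alpha}
\alpha_t\ge cR^{-1}(1+t)^{-\beta}.
\end{equation}
As $\beta<1$, the excess $m$ falls below $1$ by a time $t_1\le R^C$. So $\|p_t\|+\|v_t\|\le CM$ for $t\ge t_1$. We consider only such times below.

Next we filter the noise on each edge. For $0<\alpha\le\frac12$ put
$$
j(t,\alpha)=-\alpha\sum_{s=0}^{t-1}(1-\alpha)^{t-1-s}G[s]=-\alpha^2\sum_{m\ge1}(1-\alpha)^{m-1}\sum_{s=(t-m)\vee0}^{t-1}G[s].
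$$
Then $j(t+1,\alpha)=(1-\alpha)j(t,\alpha)-\alpha G[t]$. By (\ref{B1}), $\|j\|\le CM\alpha^{1-\kappa}$ and $\|\partial_\alpha j\|\le CM\alpha^{-\kappa}$. Set
$$
J_e=j(t,a_e)_e,\qquad\pi=\sum_eb_eJ_e\in Z(CM\rho^{\kappa-1}).
$$
By (\ref{tri}), $|\rho_e^+-\rho_e|\le CM$. Hence $a_e^+/a_e$ and its inverse are at most $CM$, and $|a_e^+-a_e|\le CM^2a_e^2$. It follows that
$$
J_e^+=J_e-a_eG_e+O(M^4a_e\rho_e^{\kappa-1}).
$$
Proposition 1(ii) gives $L\pi\in Z(CMa\rho^{\kappa-1})$. Therefore $\tilde p=p-\pi$ satisfies
\begin{equation}\label{tp}
\tilde p^+\in(I-L)\tilde p+Z(CM^4a\rho^{\kappa-1}).
\end{equation}

Since $\rho'(r)\le Cr^{\beta-1}$ for $r\ge1$, there is $s_0=M^C$ such that $\rho_e^+>s_0$ implies $|\rho_e^+-\rho_e|\le\frac12$. Take $w_e=(\rho_e\vee s_0)^{\kappa-1}$. Then $w_e\le(1+a_e/2)w_e^+$ for every edge. The last set in (\ref{tp}) lies in $Z(B_1aw)$ with $B_1=CM^4s_0$. If $\tilde p\in Z((B_1+m)w)$, then Proposition 1(ii) yields
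$$
\tilde p^+\in Z\big([(1-a)B_1+(1-2a)m]w\big)\subset Z\big([B_1+(1-\alpha_t)m]w^+\big).
$$
At time $t_1$ we may take $m\le R^C$. By (\ref{alpha}), $m\le1$ from some time $t_*\le R^C$ on. Since $w\le\rho^{\kappa-1}$, this proves (\ref{cool}).
\end{proof}

We now introduce the energy. Put $\phi(z)=\int_0^{|z|}r\psi(r)\,dr$ for $z\in\R^d$, and
$$
U(x)=\sum_e\phi(x_e),\qquad\Phi(x,p)=U(x)+\la x,p\ra+\tfrac12\la L_x^{-1}p,p\ra .
$$
With $r=|z|$ and $n=z/r$, we have $\nabla\phi=\psi z$ and $\nabla^2\phi=\psi I-r\chi\,nn^T$. Thus $\nabla U=L_xx$ and $0\le\nabla^2\phi\le I$. For any $x,p,v\in X$ and $p^\circ=p-L_xv$, expanding the products gives the identity
\begin{equation}\label{id}
\Phi(x+v,p^\circ)-\Phi(x,p)=-D(x,v)+\tfrac12\la(L_{x+v}^{-1}-L_x^{-1})p^\circ,p^\circ\ra,
\end{equation}
where
$$
D(x,v)=U(x)+\la L_xx,v\ra+\tfrac12\la L_xv,v\ra-U(x+v).
$$
The term $D$ is the attraction of Remark 1. To handle the other term we use the resolvent identity. If $a'_e$ are the weights at $x'$, it reads
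\begin{equation}\label{res}
\la(L_{x'}^{-1}-L_x^{-1})p,p\ra=\sum_e(a_e-a_e')\la(L_x^{-1}p)_e,(L_{x'}^{-1}p)_e\ra .
\end{equation}

Let $\cP$ be a partition of the agents, and let $\Pi$ be the orthogonal projection that averages over its blocks. Write $\bar u=\Pi u$ and $y=x-\bar x$. Let $\ell$ be the largest distance within a block, so that $|y_e|\le2\ell$. The symmetric operator $L_{\bar x}$ preserves the range of $\Pi$, so it commutes with $\Pi$.

A cross edge joins different blocks, and $\sum'$ denotes summation over cross edges. For these we put $r_e=|\bar x_e|$, $n_e=\bar x_e/r_e$ and $\chi_e=\chi(r_e)$. We orient all edges between two given blocks alike. They then share the same $\bar x_e$, and their vectors $y_e$ sum to zero. Define
$$
\Phi_\cP=\Phi(\bar x,\bar p)-\Theta,\qquad\Theta=\tfrac12{\sum}'r_e\chi_e\la n_e,y_e\ra^2,
$$
omitting terms with $r_e=0$. The partition into singletons gives $\Phi_\cP=\Phi$, and the partition with one block gives $\Phi_\cP=0$.

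\begin{proposition}
There is $B'=B^C$ such that, for every partition and whenever $\|p\|\le B$,
$$
\ell-B'\le\Phi-\Phi_\cP\le B'(1+\ell^2).
$$
\end{proposition}

\begin{proof}
Expand $\phi(x_e)$ about $\bar x_e$. The linear terms sum to zero. Using $0\le\nabla^2\phi\le I$, and keeping the longest edge within a block for the lower bound, we get
$$
c\ell^2(1+\ell)^{-\beta}\le U(x)-U(\bar x)\le C\ell^2 .
$$
Also $0\le\Theta\le C\ell^2$ and $|\la x,p\ra-\la\bar x,\bar p\ra|=|\la y,p\ra|\le CB\ell$. By (\ref{res}), Proposition 1(i) with $\tau=1$, and (\ref{tri}),
$$
|\la(L_x^{-1}-L_{\bar x}^{-1})p,p\ra|\le CB^2\sum_e|\rho(|x_e|)-\rho(|\bar x_e|)|\le CB^2(1+\ell).
$$
Finally $L_{\bar x}\ge\psi(0)$ on the kernel of $\Pi$, so $0\le\la L_{\bar x}^{-1}p,p\ra-\la L_{\bar x}^{-1}\bar p,\bar p\ra\le CB^2$. Both bounds follow, the lower one because $2-\beta>1$.
\end{proof}

The next proposition is the main step. It shows that $\Phi_\cP$ decreases when the blocks are well separated, whatever happens inside them. Put $N=M+k$.

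\begin{proposition}
There is a constant $C_0$ with the following property. Let $t_*\le s\le T-N$ and $\lambda\ge B^{C_0}$. Suppose that at time $s$ we have $\ell\le\lambda$, and $r_e\ge\lambda^3$ for all cross edges. Then
$$
\Phi_\cP(s+N)\le\Phi_\cP(s)-c\,{\sum}'r_e\chi_e,
$$
where the sum is evaluated at time $s$.
\end{proposition}

\begin{proof}
For $s\le t\le s+N$ we have $\|x_t-x_s\|\le B^2\le\lambda/4$. So throughout this window $\ell\le2\lambda$, the numbers $r_e,\chi_e$ change by bounded factors, and $n_e$ changes by $O(\lambda^{-2})$.

We first estimate one step. Averaging (\ref{sys}) gives $\bar x^+=\bar x+\bar v$ and $\bar p^+=p^\circ-f$, where
$$
p^\circ=\bar p-L_{\bar x}\bar v,\qquad f={\sum}'(a_e-\psi(r_e))(\Pi b_e)v_e .
$$
By (\ref{id}) and the definition of $\Phi$,
\begin{equation}\label{three}
\Phi(\bar x^+,\bar p^+)-\Phi(\bar x,\bar p)=-D(\bar x,\bar v)+\tfrac12\la(L_{\bar x^+}^{-1}-L_{\bar x}^{-1})p^\circ,p^\circ\ra-\la z,f\ra,
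\end{equation}
where $z=\bar x^++\frac12L_{\bar x^+}^{-1}(p^\circ+\bar p^+)$ is constant on blocks.

The third derivatives of $\phi$ are $O(\chi)$ by (\ref{ker}), and $\bar v_e=0$ within blocks. Hence
$$
D(\bar x,\bar v)={\sum}'\chi_e\big[\tfrac12r_e\la n_e,\bar v_e\ra^2+O(B^3)\big].
$$

Within a block $\Pi b_e=0$. For a cross edge, $\Pi b_e$ is the average of the $b_{e'}$ joining the same two blocks. So by (\ref{cool}), both $p^\circ$ and $\bar p^+$ have the form $\sum'b_eJ_e$ with $|J_e|\le CB\rho(r_e)^{\kappa-1}$. Let $q$ be the image of either of them under $L_{\bar x}^{-1}$ or $L_{\bar x^+}^{-1}$. Proposition 1(i) gives $|q_e|\le CBr_e^{\beta\kappa}$ on cross edges. By (\ref{res}), the middle term of (\ref{three}) is then at most $C\sum'\chi_eB^3r_e^{2\beta\kappa}$.

For the last term of (\ref{three}) we have
$$
z_e=r_en_e+O(Br_e^{\beta\kappa}),\qquad a_e-\psi(r_e)=-\chi_e\la n_e,y_e\ra+O(\chi_e\lambda^2/r_e).
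$$
Therefore
$$
-\la z,f\ra={\sum}'\chi_e\big[r_e\la n_e,y_e\ra\la n_e,v_e\ra+O(B\lambda^2+B^3r_e^{2\beta\kappa})\big].
$$
Substitute $v_e=\bar v_e+y_e^+-y_e$. The part containing $\bar v_e$ vanishes, since the $y_e$ between two blocks sum to zero. For the remaining part use
$$
\la n_e,y_e\ra\la n_e,y_e^+-y_e\ra\le\tfrac12\la n_e,y_e^+\ra^2-\tfrac12\la n_e,y_e\ra^2 .
$$
The matrix $r_e\chi_en_en_e^T$ changes by $O(B\chi_e)$ in one step. So this part is at most $\Theta^+-\Theta+C\sum'\chi_eB\lambda^2$. Altogether, with $\eta=1-2\beta\kappa\in(0,1]$,
\begin{equation}\label{step}
\Phi_\cP^+-\Phi_\cP\le{\sum}'r_e\chi_e\big[-\tfrac12\la n_e,\bar v_e\ra^2+CB^3\lambda^{-\eta}\big].
\end{equation}

It remains to show that the radial velocities are not always small. Let $S$ be the $k\times k$ matrix $I-L_{\bar x_s}$. In the window the cross weights differ from those of $\bar x_s$ by $O(\lambda^{-2})$, so
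$$
\bar v_{t+1}=S\bar v_t+\Pi H[t]+O(B\lambda^{-2}).
$$
Let $\mu_0,\dots,\mu_k=1$ be the coefficients of the characteristic polynomial of $S$. They are bounded by $C$. By the Cayley--Hamilton theorem, for $s\le t<s+M$,
$$
\sum_{i=0}^k\mu_i\bar v_{t+i}=\sum_{m=0}^{k-1}Q_m\Pi H[t+m]+O(B\lambda^{-2}),\qquad Q_m=\sum_{i>m}\mu_iS^{i-1-m}.
$$
Fix a cross edge and take the inner product with $u=(\Pi b_e)n_e(s)$. We have $\|u\|^2\ge1/k$ and $Q_{k-1}=I$. Square, sum over $t$, and apply (\ref{B2}) with $u_m=\Pi Q_mu$. Since $n_e(t)=n_e(s)+O(\lambda^{-2})$, this gives
$$
\sum_{t=s}^{s+N-1}\la n_e(t),\bar v_e(t)\ra^2\ge c-CNB^2\lambda^{-4}.
$$
Now sum (\ref{step}) over the window and take $C_0$ large.
\end{proof}

\begin{proof}[Proof of Theorem 1]
By Proposition 2 we may assume $T\ge t_*$. Let $\theta_k=B^{C_1}\ge B'$ with $C_1$ large, and let $\theta_{m-1}=\theta_m^8$. Writing $|\cP|$ for the number of blocks, define
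$$
F(t)=\max_\cP\big(\Phi_\cP(t)+\theta_{|\cP|}\big)\qquad(t_*\le t\le T).
$$
The partition with one block shows that $F\ge\theta_1$. Proposition 3 for this partition gives $F\ge\Phi+\theta_k\ge\max_e|x_e|$. The same proposition gives $F(t_*)\le R^C$.

Let $\cP$ attain the maximum at time $s+N$, and put $m=|\cP|$. If $m=1$, then $F(s+N)=\theta_1$. Suppose $m\ge2$. Comparison with the partition into singletons gives $\Phi-\Phi_\cP\le\theta_m$, so $\ell\le2\theta_m$. Now merge the two blocks joined by a cross edge $e$. This gives a partition $\cP'$ whose largest distance within a block is $\ell'\le r_e+2\ell$. By maximality and Proposition 3,
$$
B'(1+\ell'^2)\ge\Phi-\Phi_{\cP'}\ge\theta_m^8-2\theta_m .
$$
Hence $r_e\ge\frac12\theta_m^{7/2}$. The positions at times $s$ and $s+N$ differ by at most $B^2$. So Proposition 4 applies at time $s$ with $\lambda=3\theta_m$. At that time $r_e\chi_e\ge c\sigma^2/r_e\ge c\sigma^2/F(s)$, and $\Phi_\cP(s)+\theta_m\le F(s)$. In both cases we obtain
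$$
F(s+N)\le\max\Big\{\theta_1,\ F(s)-\frac{c\sigma^2}{F(s)}\Big\}.
$$
Thus $F(t_*+nN)$ is non-increasing in $n$, and it equals $\theta_1=M^C$ once $n\ge\sigma^{-2}R^C$. At these times $\|x\|\le CF$, and between them $x$ moves by at most $B^2$. Since $\|v\|\le B$, both bounds follow.
\end{proof}

\subsection{Proof of Theorem 2}

Here constants may depend on $\sigma$. We prescribe the path $z_t=(x_t)_1-(x_t)_2$. It determines $v_t$ and $H[t]=v_{t+1}-(1-2\psi(|z_t|))v_t$. We can take $G[t]=v_t+\sum_{s<t}L_{x_s}v_s$. So (\ref{B1}) holds with $\kappa=1$ and some $M$ if the steps of the path and the sums
$$
I_t=\sum_{s<t}\psi(|z_s|)(z_{s+1}-z_s)
$$
are bounded.

Let $\mathbf e_i$ be the coordinate vectors. A jitter is the closed path with steps $0,0,\mathbf e_i,-\mathbf e_i,0,0$ for $i=1,\dots,d$ in turn. During a jitter, the pairs of consecutive values of $H_1-H_2$ include $(0,\mathbf e_i)$ and $((1-2\psi)\mathbf e_i,0)$, where $1-2\psi\ge\frac12$. So (\ref{B2}) holds for large $M$ if jitters occur with bounded gaps.

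Start at $r\mathbf e_1$ and put $n=\lceil\Lambda\sqrt r\,\rceil$. Take $n$ unit steps in each of the directions $\mathbf e_2,\mathbf e_1,-\mathbf e_2,-\mathbf e_1$, inserting a jitter after every step. Then traverse the image of this loop under the map that negates all coordinates except the first. By symmetry the two loops change $I$ by $-\delta\mathbf e_1$, where
$$
\delta=2\int_0^n\Big[\psi(r+s)-\psi\big(\sqrt{(r+s)^2+n^2}\big)\Big]ds+O(n\chi(r)).
$$
The integral is of exact order $n^3\chi(r)/r\ge\Lambda^2n\chi(r)$. Fix $\Lambda$ large. Then $\delta$ is positive and of this order for all large $r$.

One more step, of length $\delta/\psi(r)\asymp r^{-1/2}$ in the direction $\mathbf e_1$, returns $I$ to zero. Repeat the construction from the new point. Then $r\to\infty$. During each round $|I|\le Cn\psi(r)\le Cr^{1/2-\beta}$, which is bounded. \hfill$\Box$

\section{Emergence in Gaussian environments}

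\subsection{Model setup}

Let $\xi[t]$, $t\in\mathbb Z$, be independent standard Gaussian vectors in $X$. We consider I(D) with a deterministic initial state and
\begin{equation}\label{MA}
H[t]=\sum_{j\ge0}\gamma_j\xi[t-j],\qquad\gamma_j\in\R,\qquad\gamma_0\ne0,\qquad\sum_jj^2|\gamma_j|<\infty .
\end{equation}
This noise arises when every coordinate of every agent receives an independent copy of one Gaussian moving average, and the mean is subtracted. The class contains the Gaussian white noise of \cite{CM} and all nonzero centered stationary Gaussian ARMA processes.

Put $\bar\gamma=\sum_j\gamma_j$. The spectral density at frequency zero is proportional to $\bar\gamma^2$. With $g_j=\sum_{i\ge j}\gamma_i$ we have the Beveridge--Nelson decomposition (see \cite{PS})
\begin{equation}\label{BN}
H[t]=\bar\gamma\,\xi[t]+G[t+1]-G[t],\qquad G[t]=-\sum_{j\ge1}g_j\xi[t-j],
\end{equation}
and $\sum_jj|g_j|<\infty$. Constants may now depend on the $\gamma_j$ as well.

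\subsection{Main results}

\begin{theorem}
Let the noise be (\ref{MA}) with $\bar\gamma=0$, and let $\beta<1$. For every initial state and every $\sigma$ there is $t_0$ such that
\begin{equation}\label{tail}
P\big(\|x[t]\|+\|v[t]\|>\sigma\lambda\big)\le C\sigma^{-4}e^{-\lambda^c}\qquad(t\ge t_0,\ \lambda\ge1).
\end{equation}
Here $C$ and $c$ depend neither on $\sigma$ nor on the initial state. In particular,
$$
\limsup_{t\to\infty}E\big(\|x[t]\|^2+\|v[t]\|^2\big)\le C\sigma^2\big(\ln(3/\sigma)\big)^C .
$$
\end{theorem}

For independent gusts the flock forgets its initial state completely.

\begin{corollary}
Let $\beta<1$ and $H[t]=\xi[t]-\xi[t-1]$. Then the law of $(x[t],v[t])$ converges in total variation to a limit that does not depend on the initial state.
\end{corollary}

Except possibly at $\beta=1$, both hypotheses of Theorem 3 are necessary.

\begin{theorem}
Let the noise be (\ref{MA}), let $\beta\ne1$, and fix any initial state and any $\sigma$. Then
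$$
\sup_tE\|x[t]\|^2<\infty\qquad\text{if and only if}\qquad\beta<1\ \text{ and }\ \bar\gamma=0 .
$$
If $\bar\gamma\ne0$, the supremum is infinite for $\beta=1$ too.
\end{theorem}

\subsection{Proof of Theorem 3}

\begin{proposition}
If $\bar\gamma=0$, the probability that $H$ is not $(M,\frac12)$-balanced on a given interval of length $T\ge1$ is at most $CT^2e^{-cM}$.
\end{proposition}

\begin{proof}
The sum in (\ref{B1}) is a centered Gaussian vector with covariance at most $m(\sum_j|g_j|)^2I$. So each instance of (\ref{B1}) fails with probability at most $Ce^{-cM^2}$.

Let $\mathbf H_t=(H[t],\dots,H[t+k-1])$. Its covariance matrix is positive definite, because $\gamma_0\ne0$. Condition (\ref{B2}) says that $\sum_{t=s}^{s+M-1}\mathbf H_t\mathbf H_t^T\ge I$. The spectral density of $H$ is bounded. Hence each entry of this sum has the form $\la\zeta,Q\zeta\ra$, with $\zeta$ standard Gaussian of dimension at most $CM$ and $\|Q\|\le C$. The Hanson--Wright inequality \cite{RV} states that
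$$
P\big(|\la\zeta,Q\zeta\ra-E\la\zeta,Q\zeta\ra|>u\big)\le2\exp\big(-c\min\{u^2/\|Q\|_{HS}^2,\ u/\|Q\|\}\big).
$$
Take for $u$ a small multiple of $M$. Then, for large $M$, each instance of (\ref{B2}) fails with probability at most $Ce^{-cM}$. Small $M$ are covered by enlarging $C$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem 3]
We apply Theorem 1 with $\kappa=\frac12$ on intervals that grow as we go back in time. Put $Y_t=(\|x[t]\|+\|v[t]\|)/\sigma$. Fix $t$ and $M$, and define
$$
M_j=2^jM,\qquad T_j=\lceil\sigma^{-2}M_{j+1}^{A^2}\rceil,\qquad s_0=t,\qquad s_{j+1}=(s_j-T_j)\vee0 .
$$
Let $n$ be the first index with $s_{n+1}=0$. By Proposition 5, outside an event of probability at most
$$
\sum_jCT_j^2e^{-cM_j}\le C\sigma^{-4}e^{-cM},
$$
the noise is $(M_j,\frac12)$-balanced on $[s_{j+1},s_j]$ for all $j\le n$. We work outside this event.

Since $t\le\sum_{j\le n}T_j\le C\sigma^{-2}M_n^{A^2}$, we have $M_n\ge Y_0$ once $t\ge t_0:=C\sigma^{-2}Y_0^{A^2}$. The first bound of Theorem 1 then gives $Y_{s_n}\le M_n^A$. The second bound, with $R=M_{j+1}^A$, gives $Y_{s_j}\le M_j^A$ successively for $j=n-1,\dots,0$. Thus $P(Y_t>M^A)\le C\sigma^{-4}e^{-cM}$, which is (\ref{tail}). The moment bound follows by integration.
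\end{proof}

This argument is pathwise, and $M_n\to\infty$ as $t\to\infty$. So for any random initial state, even one depending on the noise, the bound (\ref{tail}) holds for the upper limit as $t\to\infty$.

\begin{proof}[Proof of Corollary 1]
Constants may depend on $\sigma$ here. We have $G[t]=\xi[t-1]$. So by (\ref{sys}), $(x_t,p_t)_{t\ge1}$ is a Feller Markov chain. Let $\mathsf P$ be its kernel. By the preceding remark its laws are tight, so the Krylov--Bogolyubov argument gives an invariant probability measure. The remark also gives a compact set $\mathcal K$ such that, for every law $\nu$, we have $\nu\mathsf P^t(\mathcal K)\ge\frac12$ for all large $t$.

Start the chain at $(x_0,p_0)\in\mathcal K$. Then $(x_1,x_2,x_3)$ has a density that is bounded below on compact sets, uniformly over $\mathcal K$, and
$$
p_3=p_0-L_{x_0}(x_1-x_0)-L_{x_1}(x_2-x_1)-L_{x_2}(x_3-x_2).
$$
For $x_1,x_3$ in the unit ball, this equals $-L_{x_1}x_2+O(1+\|x_2\|^{1-\beta})$. By Brouwer's theorem, the image of a fixed large ball under $x_2\mapsto p_3$ contains the unit ball. The map is uniformly Lipschitz on the large ball. Hence the preimage of a Borel subset of the unit ball has at least $c$ times its volume. So there are $\delta\in(0,1)$ and a probability measure $\nu_*$ with $\mathsf P^3(z,\cdot)\ge\delta\nu_*$ for all $z\in\mathcal K$.

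We finish with the usual Doeblin argument. For any laws $\nu,\nu'$ and large $t$, both $\nu\mathsf P^t$ and $\nu'\mathsf P^t$ dominate $\frac\delta2\nu_*$. Their difference is therefore $1-\frac\delta2$ times a difference of two probability measures. Iteration shows that $\nu\mathsf P^t-\nu'\mathsf P^t\to0$ in total variation. Finally $v_t=p_t+G[t]$, with $G[t]$ independent of $(x_t,p_t)$ for $t\ge1$.
\end{proof}

\subsection{Proof of Theorem 4}

Sufficiency follows from Theorem 3. For necessity we allow any $\beta>0$, and constants may depend on $\sigma$ and on the initial state. We keep the normalization and the function $U$ of Section 2.3. By (\ref{BN}),
\begin{equation}\label{sys2}
x^+=x+v,\qquad p^+=p-L_xv+\bar\gamma\,\xi[t],\qquad v=p+G .
\end{equation}

We produce events of positive probability by replacing $\xi[t]$ with $\xi[t]+\lambda u_t$ for $0\le t<n$, where the $u_t\in X$ are deterministic. The shifted law is equivalent to the original one. Suppose that, for almost every realization, an event holds for the shifted noise for all large $\lambda$. Then it has positive probability for some $\lambda$, and so also for the original noise. Fix $\zeta\in X$ with $\min_e|\zeta_e|=6$.

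\begin{proposition}
For each $n\ge2$ there are $u_0,\dots,u_{n-1}$ such that, almost surely, the shifted solution satisfies $(x_n,p_n)/\lambda\to(\hat x_n,\hat p_n)$ as $\lambda\to\infty$, where
$$
\sum_t\|u_t\|\le C,\qquad\|\hat x_n-n\zeta\|\le C,\qquad\|\hat p_n-\zeta\|\le\tfrac12 .
$$
The constant $C$ does not depend on $n$.
\end{proposition}

\begin{proof}
The position $x_1$ is deterministic, and $v_1/\lambda\to\gamma_0u_0$. Define $\hat G_t=-\sum_{j=1}^tg_ju_{t-j}$, $\hat p_0=0$, $\hat p_1=\bar\gamma u_0$, and
$$
\hat p_t=\bar\gamma\sum_{s<t}u_s-\gamma_0L_{x_1}u_0\quad(t\ge2),\qquad\hat x_t=\sum_{s<t}(\hat p_s+\hat G_s).
$$
The vector $\hat x_{t+2}$ is $\gamma_0u_t$ plus a linear function of the earlier $u_s$. So for a dense set of choices, each of $\hat x_2,\dots,\hat x_n$ has distinct components. For such a choice, induction in (\ref{sys2}) shows that $(x_t,p_t)/\lambda\to(\hat x_t,\hat p_t)$ and $L_{x_t}\to0$ for $2\le t\le n$.

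If $\bar\gamma\ne0$, take $u_1=\zeta/\bar\gamma$. If $\bar\gamma=0$, take $u_0=-\gamma_0^{-1}L_{x_1}^{-1}\zeta$. Let the other $u_t$ be zero. Then $\hat p_t=\zeta$ for $t\ge2$, and $\sum_t\|\hat G_t\|\le C$. A small perturbation into the dense set gives the claim.
\end{proof}

Let $E_t$ denote expectation given $\xi[s]$, $s<t$. These variables determine $x_t,p_t,G[t]$ and $x_{t+1}$. Put
$$
\omega(x)=\frac{x}{\sqrt{1+\|x\|^2}},\qquad\mathcal M_t=3\Big(\sum_{i\ge1}|g_i|\Big)\sum_{j\ge1}\Big(\sum_{i\ge j}|g_i|\Big)\|\xi[t-j]\|^2 .
$$

\begin{proposition}
Let $\bar\gamma\ne0$. There are $b,R_0>0$ such that
$$
V_t=U(x_t)+\la x_t,p_t\ra-\tfrac1{32}\|p_t\|^2-\mathcal M_t+b\,|\la\omega(x_t),p_t\ra|
$$
satisfies $E_tV_{t+1}-V_t\ge1+\frac1{32}\|p_t\|^2$ whenever $\|x_t\|\ge R_0$.
\end{proposition}

\begin{proof}
Write $\Delta$ for the conditional mean of an increment. For both weights and every $\beta>0$ one has $r\chi(r)\le\psi(0)$. Hence $\nabla^2U\ge-k\psi(0)\ge-\frac12$. From (\ref{sys2}) and $0\le L_x\le\frac12$ we get
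$$
\Delta\big(U+\la x,p\ra\big)\ge\la v,p\ra-\tfrac34\|v\|^2\ge\tfrac18\|p\|^2-2\|G\|^2,
$$
and $\Delta\|p\|^2\le\|p\|^2+\|G\|^2+C$. The Cauchy--Schwarz inequality gives $\Delta\mathcal M\le C-3\|G\|^2$. Put $Q=\|p\|^2+\|G\|^2$. The first four terms of $V$ then have drift at least $\frac3{32}Q-C_2$, for some constant $C_2$.

For the last term, $\la\omega(x^+),p^+\ra$ is conditionally Gaussian. Its mean is $\la\omega(x^+),p-L_xv\ra$ and its variance is $\bar\gamma^2\|\omega(x^+)\|^2$. We have $\|\omega(x^+)-\omega(x)\|\le2\|v\|/\|x\|$, and $L_x\omega(x)\to0$ as $\|x\|\to\infty$. So the mean differs from $\la\omega(x),p\ra$ by at most $\varepsilon(x)(1+Q)$, where $\varepsilon(x)\to0$ as $\|x\|\to\infty$.

Let $Q_0=32(C_2+2)$. If $Q\le Q_0$ and $\|x\|$ is large, the mean is bounded and the variance is at least $\bar\gamma^2/4$. In that case Jensen's inequality for the absolute value has a gap of at least some $c_2>0$. Thus, for large $\|x\|$,
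$$
\Delta|\la\omega,p\ra|\ge c_21_{\{Q\le Q_0\}}-\varepsilon(x)(1+Q).
$$
Take $b=(C_2+2)/c_2$, and then $R_0$ so large that $b\,\varepsilon(x)\le\frac1{32}$ for $\|x\|\ge R_0$.
\end{proof}

\begin{proof}[Proof of Theorem 4]
First let $\bar\gamma\ne0$. Choose $V_*>0$ such that $V_t\le V_*$ whenever $\|x_t\|\le R_0$. For the shifted noise of Proposition 6,
$$
\liminf_{\lambda\to\infty}V_n/\lambda^2\ge\la\hat x_n,\hat p_n\ra-C,
$$
and this is positive for large $n$. Fix such an $n$. For the original noise, the event $\mathcal A=\{V_n>V_*\}$ then has positive probability. Let $\tau$ be the first time $t\ge n$ with $V_t\le V_*$. All variables have finite moments at finite times, so Proposition 7 gives
\begin{equation}\label{stop}
E[V_n;\mathcal A]+\sum_{s=n}^{t-1}E\big[1+\tfrac1{32}\|p_s\|^2;\,s<\tau\big]\le V_*P(\mathcal A)+E[V_t;\,t<\tau].
\end{equation}

Suppose that $\sup_tE\|x_t\|^2<\infty$. Since $V\le C(1+\|x\|^2)$, the right side of (\ref{stop}) is bounded. Hence $P(t<\tau)\to0$ and $E[\|p_t\|^2;t<\tau]\to0$. We also have $V\le U(x)+(\|x\|+b)\|p\|$ and $U(x)=o(\|x\|^2)$ at infinity. By the Cauchy--Schwarz inequality, $E[V_t;t<\tau]\to0$. Then (\ref{stop}) gives $E[V_n;\mathcal A]\le V_*P(\mathcal A)$, which contradicts the definition of $\mathcal A$.

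Now let $\bar\gamma=0$ and $\beta>1$. For the original noise, $\sup_t\frac1t\sum_{s<t}\|G[s]\|$ is almost surely finite by the ergodic theorem. Fix a large $n$ and shift as in Proposition 6. Almost surely, for all large $\lambda$,
$$
\|x_n-\lambda n\zeta\|\le\lambda n,\qquad\|p_n-\lambda\zeta\|\le\tfrac34\lambda,\qquad\sum_{s<t}\|G[s]\|\le\lambda t\quad(t\ge n).
$$
Suppose that $\|p_s-\lambda\zeta\|\le\lambda$ for $n\le s\le t$. Then $\|x_s-\lambda s\zeta\|\le3\lambda s$ for these $s$, so all distances at time $s$ are at least $\lambda s$. Summation by parts and $\beta>1$ give
$$
\|p_{t+1}-p_n\|\le C\sum_{s=n}^t(\lambda s)^{-\beta}\big(\lambda+\|G[s]\|\big)\le C\lambda^{1-\beta}\le\tfrac14\lambda .
$$
By induction the supposition holds for all $t$. So with positive probability the distances grow at least linearly, and $E\|x_t\|^2\to\infty$.
\end{proof}

\section{Conclusion}

For the discrete-time Cucker--Smale model with $hkK\le1/2$ and $0<\beta\ne1$, we have determined which Gaussian noises of the form (\ref{MA}) keep the flock bounded in mean square. The answer depends on the power of the noise at frequency zero and not on its amplitude. Each noise that keeps the flock bounded also contracts it to a size that is independent of the initial state.

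Three questions are left open. The first is the case $\beta=1$, $\bar\gamma=0$. The second is the sharp form of the condition $2\beta\kappa<1$ for $1/2<\kappa<1$, and the related case of noise with long memory. The third is the behavior of large populations, since our exponent $A$ grows rapidly with $k$.

\end{document}
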